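\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\newcommand\norm[1]{\left\lVert#1\right\rVert}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\AI}{\mathbb{A}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\iset}{\mathcal{I}}
\newcommand{\jset}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}

\title{Rank Revealing Gaussian Elimination\\in the Factorization Norm}
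\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Gaussian elimination is studied in the factorization norm $\gamma_2$, which
  lies between the maximum entry norm and the spectral norm. For $1\le p\le k$,
  every real matrix has a pivot block of dimension less than $k+p$ whose Schur
  complement exceeds the best rank $k$ approximation error in this norm by at
  most a factor $\mathcal{O}((k/p)^2\log(p+1))$. The factor does not depend on
  the size of the matrix, is logarithmic for $p=k$, and has optimal order for
  all such $k$ and $p$. For rational input the block is found in deterministic
  polynomial time by increasing the volume of a basis of $\bmat{A&\beta I}$
  through block pivots. When only the tolerance $\beta$ is prescribed, the
  algorithm returns a tableau whose norm is logarithmic in the smaller dimension
  of $A$. In the worst case no basis does better by more than a constant factor.
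\end{abstract}

\section{Introduction}
\label{sec:introduction}

Gaussian elimination with an $r\times r$ pivot block $A_{11}$ splits
$A\in\RR^{m\times n}$ into a matrix of rank $r$ and a remainder, whose nonzero
part is the Schur complement $A/A_{11}$. To reveal the numerical rank, the
remainder should not be much larger than the distance from $A$ to the matrices
of comparable rank. Schork and Gondzio \cite{schork} obtain $A_{11}$ from a basis
of local maximum volume in $\AI=\bmat{A&\beta I_m}$, where $\beta$ is a
tolerance. Their algorithm controls the maximum entry norm $\norm{\cdot}_C$, and
their conclusions about singular values lose a factor of order $r\sqrt{mn}$.
This paper asks whether there is a norm in which a basis of large volume in
$\AI$ reveals the rank without a polynomial loss.

Neither $\norm{\cdot}_C$ nor $\norm{\cdot}_2$ will do, even if any pivot block
of dimension less than $2k$ may compete with the best approximation of rank $k$.
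Let $H$ be a Hadamard matrix of order $k$. The matrix
\begin{equation*}
  \bmat{I_k & H/\sqrt{k}\\ H^T/\sqrt{k} & I_k}
\end{equation*}
has rank $k$ and differs from $I_{2k}$ by at most $k^{-1/2}$ in each entry, but
every nonempty Schur complement in $I_{2k}$ is an identity matrix. For the
spectral norm take $k=1$ and $A=I_n+\one\one^T$. Then $\sigma_2(A)=1$, but after
at most one pivot some row of the Schur complement still has $n-2$ entries of
modulus at least $1/2$.

The question has a positive answer for the factorization norm
\begin{equation*}
  \norm{W}_\gamma = \min\Big\{ \max_i\norm{\mathbf{u}_i}_2
  \max_j\norm{\mathbf{v}_j}_2 \;:\; W_{i,j}=\mathbf{u}_i^T\mathbf{v}_j \Big\},
\end{equation*}
usually called $\gamma_2$. It satisfies
$\norm{W}_C\le\norm{W}_\gamma\le\norm{W}_2$. The role of $\sigma_{k+1}(A)$ is
taken by
\begin{equation*}
  \alpha_k(A) = \min\{\norm{A-L}_\gamma : \rank(L)\le k\}.
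\end{equation*}
It will be shown that for all integers $1\le p\le k$ there is a pivot block of
dimension less than $k+p$ such that
\begin{equation}
  \label{eq:main}
  \norm{A/A_{11}}_\gamma \le C\,\frac{k^2}{p^2}\log(p+1)\,\alpha_k(A),
\end{equation}
where $C$ is an absolute constant (Theorem~\ref{thm:upper}). For each such pair
$k,p$ there is a matrix on which every pivot block of dimension less than $k+p$
loses a factor of this order (Theorem~\ref{thm:lower}). Thus the optimal loss is
of order $k^2$ without additional pivots, and of order $\log k$ when the number
of pivots may be doubled.

The pivot block is found by an extension of the algorithm from \cite{schork}
that exchanges several columns of the basis at once. It runs in polynomial time
on rational input. If only $\beta$ is prescribed, it keeps the guarantees of
\cite{schork} and also bounds the factorization norm of the whole tableau by
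$\mathcal{O}(\log(d+1))$, where $d=\min(m,n)$. This order is optimal as well. As
a consequence, $A_{11}$ has global maximum volume up to a factor
$(C\log(d+1))^{2r}$. The factor of Anari and Vuong \cite{anari} is
$r^{\mathcal{O}(r)}$; their $r$ can be prescribed, whereas here it is an output.

Earlier bounds for Schur complements of general matrices have polynomial
factors. Local maximum volume pivots of dimension $k$ estimate singular values
within $\mathcal{O}(k\sqrt{mn})$ \cite{pan,schork,damle}. With the same norm on
both sides of the inequality, the known factors are $(k+1)^2$ in
$\norm{\cdot}_C$ \cite{goreinov} and $k+1$ in the Frobenius norm
\cite{zamarashkin,cortinovis}. Additional rows and columns are used in
\cite{osinsky} for pseudoskeleton approximations, and in \cite{hilbert}, where
the entrywise error is related to Hilbert numbers. We know of no earlier bound
for the Schur complement of a general matrix that has the same norm on both
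sides and a factor growing more slowly than a power of $k$.

The link between volume and the factorization norm is due to Matou\v{s}ek,
Nikolov and Talwar \cite{mnt}. They show that a matrix of rank $d$ with all
minors bounded by one has norm $\mathcal{O}(\log(d+1))$. This already implies the
tableau bound in terms of $d$ for a basis of \emph{global} maximum volume. The
new parts here are the use of their argument as a pivot rule, the bounds that
are independent of $m$ and $n$, and the matching lower bounds.

In what follows $A_{11}$ is an $r\times r$ nonsingular submatrix, permuted to the
leading position, and
\begin{equation*}
  A = \bmat{A_{11}&A_{12}\\A_{21}&A_{22}}, \qquad
  A/A_{11} = A_{22}-A_{21}A_{11}^{-1}A_{12}.
\end{equation*}
The case $r=0$ is allowed. The volume of a square matrix is the modulus of its
determinant. An empty matrix has volume one and norm zero. Singular values are
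nonincreasing and are continued by zeros, and $\norm{\cdot}_*$ is their sum.
Mirsky's inequality
\begin{equation}
  \label{eq:mirsky}
  \sum_{i>j}\sigma_i(W) \le \norm{W-L}_* \quad\text{if } \rank(L)\le j
\end{equation}
is used repeatedly. Finally $h_j=1+1/2+\ldots+1/j$, $h_0=0$, and $e$ is Euler's
number.

\section{Factorization Norm and Volume}
\label{sec:norm}

For nonnegative row weights $\x$ and column weights $\y$ let $D_\x=\diag(\x)$,
$D_\y=\diag(\y)$ and
\begin{equation*}
  W[\x,\y] = D_\x^{1/2}WD_\y^{1/2}.
\end{equation*}
The factorization norm has the dual description \cite{lee}
\begin{equation}
  \label{eq:dual}
  \norm{W}_\gamma = \max\big\{\norm{W[\x,\y]}_* \;:\; \x,\y\ge0,\
  \one^T\x=\one^T\y=1\big\}.
\end{equation}
By its definition the norm does not increase when rows or columns are deleted or
repeated, or when zero rows or columns are added. For a $j\times j$ matrix,
uniform weights in \eqref{eq:dual} give
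\begin{equation}
  \label{eq:volbound}
  \vol(W)^{1/j} \le \norm{W}_*/j \le \norm{W}_\gamma.
\end{equation}

\begin{definition}
  Let $\rho>1$. Weights $\x,\y$ that are feasible in \eqref{eq:dual} are called
  $\rho$-optimal for $W$ if $\rho\norm{W[\x,\y]}_*\ge\norm{W}_\gamma$.
\end{definition}

For rational $W\neq0$ and fixed $\rho$, rational $\rho$-optimal weights can be
computed in polynomial time. Indeed, \eqref{eq:dual} is the semidefinite program
\begin{equation*}
  \max\ \tr(W^TT) \quad\text{subject to}\quad
  \bmat{D_\x&T\\T^T&D_\y}\succeq0,\quad \one^T\x=\one^T\y=1.
\end{equation*}
Its feasible set is bounded and, within its affine hull, contains a ball of
inverse polynomial radius around the point with uniform weights and $T=0$. Its
value is at least $\norm{W}_C$. Hence the ellipsoid method \cite{gls} attains the
required relative accuracy. For a zero or empty $W$ any weights may be taken.

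The weights will be used to find submatrices of large volume. The number of rows
and columns taken from each block has to be controlled.

\begin{definition}
  Let $W$ be a $2\times2$ block matrix, in which blocks may be empty. A square
  submatrix has type $\tau=(i_1,i_2;j_1,j_2)$ if it has $i_1$ and $i_2$ rows from
  the two block rows, and $j_1$ and $j_2$ columns from the two block columns.
  The sum of the squared volumes of these submatrices is denoted by
  $\Sigma_\tau(W)$, and $\tau!=i_1!\,i_2!\,j_1!\,j_2!$.
\end{definition}

Write $\x^\iset=\prod_{i\in\iset}x_i$. Expansion into principal minors and the
Cauchy--Binet formula give
\begin{equation}
  \label{eq:generating}
  \det(I+D_\x WD_\y W^T) = \sum_{|\iset|=|\jset|}
  \x^\iset\y^\jset\vol(W_{\iset,\jset})^2.
\end{equation}
If $\x$ and $\y$ consist of one indeterminate for each block row and block
column, then the coefficients in \eqref{eq:generating} are the numbers
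$\Sigma_\tau(W)$. These numbers are therefore unchanged when $W$ is multiplied
from either side by a block diagonal orthogonal matrix.

The next lemma is a version with types of the rounding arguments in
\cite{mnt,nikolov}. It uses conditional expectations as in \cite{deshpande}.

\begin{lemma}
  \label{lem:round}
  Let $\x,\y\ge0$ sum to at most one on each block row and each block column of
  $W$, and let $\tau$ be a type that occurs in $W$. Then $W$ has a submatrix $B$
  of type $\tau$ with
  \begin{equation*}
    \vol(B)^2 \ge \tau!\,\Sigma_\tau(W[\x,\y]).
  \end{equation*}
  For rational data it can be found in deterministic polynomial time.
\end{lemma}
\begin{proof}
  Assume that the right-hand side is positive, since otherwise any $B$ will do.
  Give each submatrix $W_{\iset,\jset}$ of type $\tau$ the weight
  $\x^\iset\y^\jset$. The $i$-th elementary symmetric function of nonnegative
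  numbers with sum at most one is at most $1/i!$, so the total weight is at most
  $1/\tau!$. The weighted sum of the squared volumes is
  $\Sigma_\tau(W[\x,\y])$. Their weighted mean is thus at least the claimed
  bound.

  Go through the rows and columns of $W$. Accepting or rejecting an index
  divides the remaining submatrices into two classes. Keep a class of positive
  weight whose weighted mean is at least the current one. In the end one
  submatrix is left, and it satisfies the claim.

  To compute the weighted sum over a class, set the weights of the rejected
  indices to zero. Multiply the weights in each block row and block column by a
  separate indeterminate, and the weights of all accepted indices by a fifth
  one. The sum is then a coefficient of \eqref{eq:generating}, and the weight of
  the class is the same coefficient of $\prod_i(1+x_i)\prod_j(1+y_j)$. Both are
  polynomials in five variables whose degree is at most the number of rows and
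  columns of $W$. They are found by interpolation in polynomial time.
\end{proof}

\begin{lemma}
  \label{lem:harmonic}
  Let $\rho\ge1$ and suppose that
  \begin{equation}
    \label{eq:product}
    \sigma_1(W)\cdots\sigma_j(W) \le \rho/j!
  \end{equation}
  for all $j\ge1$. Then, for all $j\ge1$,
  \begin{equation*}
    \sigma_j(W)\le e\rho/j \quad\text{and}\quad
    \sigma_1(W)+\ldots+\sigma_j(W)\le\rho h_j.
  \end{equation*}
\end{lemma}
\begin{proof}
  The first bound follows from $j!\ge(j/e)^j$. By \eqref{eq:product} the singular
  values are weakly log-majorized by $\rho,\rho/2,\rho/3,\ldots$. This implies
  weak majorization \cite[Chapter~II]{bhatia}, which is the second bound.
\end{proof}

\section{Block Pivoting Algorithm}
\label{sec:algorithm}

The setting is that of \cite[Section~3]{schork}. A basis $\B$ indexes $m$
linearly independent columns of $\AI=\bmat{A&\beta I_m}$, and $\N$ indexes the
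other columns. After permutations,
\begin{equation*}
  \AI_\B=\bmat{A_{11}&0\\A_{21}&\beta I_{m-r}}, \qquad
  \AI_\N=\bmat{A_{12}&\beta I_r\\A_{22}&0}.
\end{equation*}
In this way bases correspond to nonsingular submatrices of $A$, and
$\vol(\AI_\B)=\beta^{m-r}\vol(A_{11})$. The tableau of the basis is the
$m\times n$ matrix
\begin{equation}
  \label{eq:tableau}
  M = \AI_\B^{-1}\AI_\N =
  \bmat{A_{11}^{-1}A_{12}&\beta A_{11}^{-1}\\
    \beta^{-1}A/A_{11}&-A_{21}A_{11}^{-1}}.
\end{equation}
A \emph{block pivot} on a nonsingular submatrix $M_{\iset,\jset}$ exchanges the
basic columns in positions $\iset$ for the nonbasic columns in positions
$\jset$. If $\B'$ is the new basis, then $\AI_\B^{-1}\AI_{\B'}$ is the identity
with columns $\iset$ replaced by columns $\jset$ of $M$. The volume of the basis
is therefore multiplied by $\vol(M_{\iset,\jset})$. A pivot of type
$(i_1,i_2;j_1,j_2)$ in \eqref{eq:tableau} changes $r$ into $r-i_1+j_1$.

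Algorithm~\ref{alg:block} draws its pivots from three sources. With $r_0=0$ and
the first source alone it is the algorithm of \cite{schork}. The lower limit
$r_0$ on the dimension is needed only in Section~\ref{sec:bounds}.

\begin{algorithm}
  \caption{\texttt{block\_pivoting}}
  \label{alg:block}
  \begin{algorithmic}[1]
    \Require $A\in\RR^{m\times n}$, $\rho>1$, $\beta>0$, $0\le r_0\le\rank(A)$
    \State Choose any basis with $r=r_0$
    \Loop
    \State Form $M$ and start a list of candidates with its $1\times1$
    submatrices \label{line:entries}
    \State Regard $M$ as a single block with $\rho$-optimal weights. For each
    dimension add the submatrix from Lemma~\ref{lem:round} to the list
    \label{line:whole}
    \State Partition $M$ as in \eqref{eq:tableau}. Give weight $1/r$ to the rows
    and columns of $\beta A_{11}^{-1}$, if there are any, and use $\rho$-optimal
    weights $\x,\y$ of $A/A_{11}$ for the others. For each type add the
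    submatrix from Lemma~\ref{lem:round} to the list \label{line:blocks}
    \If{some candidate has volume $>\rho$ and its pivot keeps $r\ge r_0$}
    \State Perform that block pivot
    \Else
    \State \Return $A_{11}$
    \EndIf
    \EndLoop
  \end{algorithmic}
\end{algorithm}

With the weights from line~\ref{line:blocks} the tableau becomes
\begin{equation}
  \label{eq:weighted}
  \hat M=\bmat{P&K\\Z&Q} =
  \bmat{r^{-1/2}A_{11}^{-1}A_{12}D_\y^{1/2} & \beta r^{-1}A_{11}^{-1}\\
    \beta^{-1}(A/A_{11})[\x,\y] & -r^{-1/2}D_\x^{1/2}A_{21}A_{11}^{-1}}.
\end{equation}

\begin{lemma}
  \label{lem:stop}
  Algorithm~\ref{alg:block} terminates. For rational $A$ and $\beta$ and fixed
  rational $\rho$ it runs in polynomial time. On termination
  \begin{equation}
    \label{eq:stop}
    \Sigma_\tau(\hat M)\le\rho^2/\tau! \quad\text{whenever } i_1-j_1\le r-r_0.
  \end{equation}
  In particular, \eqref{eq:product} holds for $W\in\{P,Q,Z\}$ and all $j$, and
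  for $W=K$ and $j\le r-r_0$.
\end{lemma}
\begin{proof}
  Every pivot multiplies $\vol(\AI_\B)$ by more than $\rho$, and there are
  finitely many bases. For rational input, $|\log\vol(\AI_\B)|$ and the encoding
  length of $M$ are polynomially bounded for all bases. So there are
  polynomially many iterations, and each takes polynomial time by
  Section~\ref{sec:norm}.

  On termination the candidates of the types in \eqref{eq:stop} have volume at
  most $\rho$, and Lemma~\ref{lem:round} gives \eqref{eq:stop}. The $j\times j$
  submatrices of one block $W$ form a type with $\tau!=(j!)^2$. The sum of their
  squared volumes is the $j$-th elementary symmetric function of the
  $\sigma_i(W)^2$, which is at least $(\sigma_1(W)\cdots\sigma_j(W))^2$. Such a
  pivot decreases $r$ only if $W=K$, and then by $j$.
\end{proof}

The bound on $K$ shows that the algorithm does not overestimate the rank by much.

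\begin{lemma}
  \label{lem:rank}
  Let Algorithm~\ref{alg:block} return a submatrix of dimension $r$. Then
  \begin{equation*}
    \alpha_k(A) \ge \frac{\beta}{e\rho}\Big(1-\frac{k}{r}\Big)^2
    \quad\text{for } r_0\le k<r.
  \end{equation*}
\end{lemma}
\begin{proof}
  Let $j=r-k$. The $j$ smallest singular values of $A_{11}$ are
  $\beta/(r\sigma_i(K))$, $1\le i\le j$. By Lemma~\ref{lem:stop} their geometric
  mean is at least $\beta j/(e\rho r)$, so their sum is at least
  $\beta j^2/(e\rho r)$. If $\rank(L)\le k$, then by \eqref{eq:mirsky} and
  \eqref{eq:volbound} the same sum is at most
  $\norm{A_{11}-L_{11}}_*\le r\norm{A-L}_\gamma$.
\end{proof}

\begin{theorem}
  \label{thm:tableau}
  Let $r_0=0$. The final tableau of Algorithm~\ref{alg:block} satisfies
  $\norm{M}_C\le\rho$, $\norm{M}_\gamma\le\rho^2h_d$, and
  \begin{equation}
    \label{eq:tableaubound}
    \norm{M}_\gamma \le \rho^2h_{k+r}+\rho\,\alpha_k(A)/\beta
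    \quad\text{for all } k\ge0.
  \end{equation}
  Moreover, $\vol(B)\le(\rho^2h_d)^{2r}\vol(A_{11})$ for every $r\times r$
  submatrix $B$ of $A$.
\end{theorem}
\begin{proof}
  For $r_0=0$ every pivot is permitted, so on termination all candidates have
  volume at most $\rho$. Line~\ref{line:entries} gives $\norm{M}_C\le\rho$. Let
  $W$ be the tableau with the weights from line~\ref{line:whole}. As in
  Lemma~\ref{lem:stop}, it satisfies \eqref{eq:product} for all $j$.
  Lemma~\ref{lem:harmonic} yields
  $\norm{M}_\gamma\le\rho\norm{W}_*\le\rho^2h_d$.

  Let $A=L+E$ with $\rank(L)\le k$ and $\norm{E}_\gamma=\alpha_k(A)$. Then
  \begin{equation*}
    M = \bmat{0&0\\\beta^{-1}E_{22}&0} + \bmat{0&0\\\beta^{-1}L_{22}&0}
    + \bmat{I_r\\-\beta^{-1}A_{21}}A_{11}^{-1}\bmat{A_{12}&\beta I_r}.
  \end{equation*}
  The last two terms together have rank at most $k+r$. By \eqref{eq:mirsky} and
  \eqref{eq:dual}, $\sum_{i>k+r}\sigma_i(W)\le\alpha_k(A)/\beta$. The first $k+r$
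  singular values of $W$ sum to at most $\rho h_{k+r}$. This proves
  \eqref{eq:tableaubound}.

  The basis of a nonsingular $r\times r$ submatrix $B$ contains at most $r$
  columns of $A$ and at most $r$ columns of $\beta I_m$ that are not in $\B$.
  Hence $\vol(B)/\vol(A_{11})$ is the volume of a submatrix of $M$ of dimension
  at most $2r$, and \eqref{eq:volbound} gives the last claim.
\end{proof}

\begin{corollary}
  \label{cor:rank}
  Let $\eps>0$, $k\ge1$ and $\alpha_k(A)\le\eps$. With $\beta=11\rho\eps$ and
  $r_0=0$, Algorithm~\ref{alg:block} returns a submatrix of dimension $r<2k$
  such that
  \begin{equation*}
    \alpha_r(A) \le \norm{A/A_{11}}_\gamma \le (\rho+11\rho^3h_{3k})\,\eps.
  \end{equation*}
\end{corollary}
\begin{proof}
  If $r\ge2k$, then Lemma~\ref{lem:rank} gives
  $\alpha_k(A)\ge11\eps/(4e)>\eps$, a contradiction. The first inequality holds
  because $A/A_{11}$, padded with zeros, differs from $A$ by a matrix of rank
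  $r$. The second follows from \eqref{eq:tableau} and \eqref{eq:tableaubound}.
\end{proof}

Call the least $k$ with $\alpha_k(A)\le\eps$ the numerical rank for tolerance
$\eps$, and suppose that it is positive. Without knowing $k$, the algorithm
returns a dimension that is less than $2k$ and is at least the numerical rank
for a tolerance $\mathcal{O}(\eps\log(k+1))$.

\section{Bounds on $\norm{A/A_{11}}_\gamma$}
\label{sec:bounds}

Corollary~\ref{cor:rank} allows the number of pivots to be doubled. This section
determines what is achievable with fewer additional pivots.

\begin{theorem}
  \label{thm:upper}
  There is an absolute constant $C$ such that for all integers $1\le p\le k$,
  every $A\in\RR^{m\times n}$ has a nonsingular submatrix $A_{11}$ of dimension
  less than $k+p$ with
  \begin{equation*}
    \norm{A/A_{11}}_\gamma \le C\,(k/p)^2\,h_p\,\alpha_k(A).
  \end{equation*}
  For rational $A$ it can be found in deterministic polynomial time.
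\end{theorem}

Theorem~\ref{thm:tableau} and Lemma~\ref{lem:rank} would give this bound with
$h_k$ in place of $h_p$. The improvement comes from block pivots that exchange
rows and columns of $A_{11}$ at the same time. They tie the singular values of
$Z$ to those of $K$, also in the range where the limit $r_0$ prevents a bound on
$K$ itself.

\begin{lemma}
  \label{lem:mixed}
  On termination of Algorithm~\ref{alg:block}, for every integer $t\ge1$,
  \begin{equation*}
    \sigma_t(Z)\,\sigma_{2t}(K) \le (e\rho/t)^2.
  \end{equation*}
\end{lemma}
\begin{proof}
  Assume that the left-hand side is nonzero. Let $U_2$ and $V_1$ hold the leading
  $t$ left and right singular vectors of $Z$. The span of the leading $2t$ left
  singular vectors of $K$ contains $t$ orthonormal vectors that are orthogonal
  to the $t$ columns of $PV_1$. Collect them in $U_1$. All $t$ singular values
  of $U_1^TK$ are at least $\sigma_{2t}(K)$. Let $V_2$ hold an orthonormal basis
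  for the range of $K^TU_1$. Then
  \begin{equation*}
    \bmat{U_1&0\\0&U_2}^T \hat M \bmat{V_1&0\\0&V_2}
    = \bmat{0&U_1^TKV_2\\U_2^TZV_1&U_2^TQV_2}
  \end{equation*}
  has volume at least $(\sigma_t(Z)\sigma_{2t}(K))^t$.

  Complete $U_1,U_2,V_1,V_2$ to orthogonal matrices. The displayed matrix is
  then a submatrix of type $\tau=(t,t;t,t)$ in a matrix with the same
  $\Sigma_\tau$ as $\hat M$. A pivot of this type leaves $r$ unchanged. By
  \eqref{eq:stop} the volume is at most $\rho/(t!)^2\le(e\rho/t)^{2t}$.
\end{proof}

\begin{lemma}
  \label{lem:tail}
  On termination of Algorithm~\ref{alg:block}, for every integer $t\ge1$,
  \begin{equation*}
    \norm{A/A_{11}}_\gamma \le \rho^2\beta h_{4t}
    + 4\rho\big(1+(e\rho r/t)^2\big)\,\alpha_r(A).
  \end{equation*}
\end{lemma}
\begin{proof}
  The claim is trivial for $r=0$ and for $r=d$, so let $0<r<d$. Put
  $\mu=e\rho/t$. For an $m\times n$ matrix $X$ write
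  \begin{equation*}
    \tilde X = \bmat{\mu\sqrt{r}\,I_r&0\\0&D_\x^{1/2}} X
    \bmat{\mu\sqrt{r}\,I_r&0\\0&D_\y^{1/2}}.
  \end{equation*}
  Here the row weights and the column weights each sum to $1+\mu^2r^2$, so
  \eqref{eq:dual} gives $\lVert\tilde X\rVert_*\le(1+\mu^2r^2)\norm{X}_\gamma$.
  By \eqref{eq:weighted}, block elimination in $\tilde A$ reads
  \begin{equation*}
    T := F\tilde AF' = \beta\bmat{\mu^2K^{-1}&0\\0&Z}, \qquad
    F=\bmat{I&0\\Q/\mu&I},\quad F'=\bmat{I&-P/\mu\\0&I}.
  \end{equation*}
  Lemmas~\ref{lem:stop} and \ref{lem:harmonic} show that $\sigma_t(P)\le\mu$ and
  $\sigma_t(Q)\le\mu$. Splitting off the leading $t-1$ singular values of $Q$ and
  $P$ gives $F=F_0+F_1$ and $F'=F_0'+F_1'$, where $F_0,F_0'$ have spectral norm
  at most $2$ and $F_1,F_1'$ have rank less than $t$.

  Let $A=L+E$ with $\rank(L)\le r$ and $\norm{E}_\gamma=\alpha_r(A)$. The matrix
  \begin{equation*}
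    T-F_0\tilde EF_0' = F\tilde LF'+F_1\tilde EF'+F_0\tilde EF_1'
  \end{equation*}
  has rank at most $r+2t$. From \eqref{eq:mirsky},
  \begin{equation}
    \label{eq:Ttail}
    \sum_{i>r+2t}\sigma_i(T) \le 4(1+\mu^2r^2)\,\alpha_r(A).
  \end{equation}

  Now let $i>4t$. The numbers $\mu^2/\sigma_j(K)$ with $2t<j\le r$ are singular
  values of $\mu^2K^{-1}$. By Lemma~\ref{lem:mixed} each of them is at least
  $\sigma_t(Z)\ge\sigma_i(Z)$. Counting these together with
  $\sigma_1(Z),\ldots,\sigma_i(Z)$ shows that
  \begin{equation*}
    \beta\sigma_i(Z) \le \sigma_{i+\max(r-2t,0)}(T) \le \sigma_{i+r-2t}(T).
  \end{equation*}
  Sum over $i>4t$ and use \eqref{eq:Ttail}. The first $4t$ singular values of $Z$
  are bounded by Lemma~\ref{lem:harmonic}, and therefore
  \begin{equation*}
    \beta\norm{Z}_* \le \rho\beta h_{4t}+4(1+\mu^2r^2)\,\alpha_r(A).
  \end{equation*}
  Since $\x,\y$ are $\rho$-optimal,
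  $\norm{A/A_{11}}_\gamma\le\rho\beta\norm{Z}_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
  If $\rank(A)\le k$, then any nonsingular submatrix of dimension $\rank(A)$ has
  zero Schur complement. Otherwise let $\rho=2$, $r_0=k$ and
  \begin{equation*}
    \lambda=(k+p)/p, \qquad \beta_0=e\rho\lambda^2\alpha_k(A)>0.
  \end{equation*}
  If Algorithm~\ref{alg:block} returns $r\ge k+p$, then $1-k/r\ge1/\lambda$, and
  Lemma~\ref{lem:rank} gives $\beta\le\beta_0$. Hence every $\beta>\beta_0$
  yields $r<k+p$.

  Run the algorithm for all powers of two $\beta$ in an interval that contains
  $(\beta_0,2\beta_0]$, and keep the output of the smallest $\beta$ for which
  $r<k+p$. Because
  $\sigma_{k+1}(A)/\sqrt{mn}\le\alpha_k(A)\le\norm{A}_2$, for rational $A$ an
  interval with polynomially many powers of two can be fixed from the encoding
  length. The selected run has $\beta\le2\beta_0$ and $k\le r<\lambda p$.
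  Lemma~\ref{lem:tail} with $t=p$ gives
  \begin{equation*}
    \norm{A/A_{11}}_\gamma \le
    \big(2e\rho^3\lambda^2h_{4p}+4\rho(1+e^2\rho^2\lambda^2)\big)\,\alpha_k(A).
  \end{equation*}
  The theorem follows from $1\le\lambda\le2k/p$ and $h_{4p}\le3h_p$.
\end{proof}

\section{Optimality of the Bounds}
\label{sec:lower}

The losses in Theorems~\ref{thm:tableau} and \ref{thm:upper} cannot be avoided by
any other choice of pivots.

\begin{theorem}
  \label{thm:lower}
  There is an absolute constant $c>0$ with the following properties.
  \begin{enumerate}
  \item[(i)] For all integers $1\le p\le k$ there is a nonsingular $A$ of
    dimension $k+2p$ such that every nonsingular submatrix $A_{11}$ of dimension
    less than $k+p$ satisfies
    \begin{equation*}
      \norm{A/A_{11}}_\gamma \ge c\,(k/p)^2\,h_p\,\alpha_k(A) > 0.
    \end{equation*}
  \item[(ii)] For every $p\ge1$ there is a square $A$ of dimension $3p$ such that
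    the tableau of every basis of $\bmat{A&I}$ satisfies
    $\norm{M}_\gamma\ge c\,h_p-1$.
  \end{enumerate}
\end{theorem}

The proof needs a matrix in which every large square submatrix has many small
singular values. Two facts about matrices with independent standard normal
entries are used. Szarek \cite{szarek91} proves that there are absolute constants
$c_1,c_2,c_3>0$ such that for an $s\times s$ matrix $X$ and $1\le j\le s/2$,
\begin{equation}
  \label{eq:szarek}
  \Pr\big[\sigma_{s-j+1}(X)>c_1j/\sqrt{s}\,\big] \le c_2\exp(-c_3j^2).
\end{equation}
For an $a\times b$ matrix $X$ with $a\le b$ and for $u>0$
\cite[Theorem~II.13]{davidson},
\begin{equation}
  \label{eq:davidson}
  \Pr\big[\sigma_a(X)<\sqrt b-\sqrt a-u\big] \le \exp(-u^2/2).
\end{equation}
The quadratic exponent in \eqref{eq:szarek} permits a union bound over all
submatrices. The idea of extracting a logarithm from the small singular values
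of Gaussian matrices goes back to \cite{szarek90}.

\begin{lemma}
  \label{lem:gauss}
  There is an absolute constant $c_0>0$ such that for every $p\ge1$ there is a
  matrix $\GG=\bmat{G'&G}$ with $G',G\in\RR^{3p\times3p}$ and the following
  properties. All its square submatrices are nonsingular,
  $\sigma_{3p}(\GG)\ge1/4$, $\sigma_{2p}(G)\ge1/4$, and
  \begin{equation}
    \label{eq:inverse}
    \norm{B^{-1}}_* \ge c_0\,s\,h_p
  \end{equation}
  for every $s\times s$ submatrix $B$ of $\GG$ with $s\ge p$.
\end{lemma}
\begin{proof}
  Let the entries of $\GG$ be independent and normal with mean zero and variance
  $1/p$. All square submatrices are nonsingular almost surely. Both
  $\sqrt6-\sqrt3$ and $\sqrt3-\sqrt2$ exceed $1/4$. By \eqref{eq:davidson},
  applied to $\sqrt p\,\GG$ and to $2p$ rows of $\sqrt p\,G$, the two singular
  value bounds hold with probability tending to one as $p\to\infty$.

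  There are at most $2^{9p}$ submatrices. By \eqref{eq:szarek}, except with
  probability at most $p\,2^{9p}c_2\exp(-c_3p^{4/3})$, every $s\times s$
  submatrix $B$ with $s\ge p$ satisfies
  \begin{equation*}
    \sigma_j(B^{-1}) \ge \frac{\sqrt{ps}}{c_1j} \ge \frac{s}{\sqrt3\,c_1j}
    \quad\text{for all integers } p^{2/3}\le j\le p/2.
  \end{equation*}
  The exceptional probability tends to zero, and the sum of $1/j$ over this range
  is $\frac13\ln p-\mathcal{O}(1)$. This proves the lemma for all sufficiently
  large $p$. For each of the finitely many other $p$, take a large multiple of
  any matrix whose square submatrices are nonsingular, and decrease $c_0$ as
  needed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
  Let $\GG=\bmat{G'&G}$ be as in Lemma~\ref{lem:gauss}.

  (i) Put $n=k+2p\ge3p$ and $b=\lfloor n/(3p)\rfloor\ge k/(6p)$. Let $R$ be an
  $n\times3p$ matrix of zeros and ones that has $b$ ones in each column and at
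  most one in each row. Then $R^TR=bI$, and $\Pi=I-RR^T/b$ is an orthogonal
  projector of rank $n-3p$ with $\Pi R=0$. For $\delta>0$ define
  \begin{equation*}
    A = b^{-2}RG^{-1}R^T+\delta^{-1}\Pi, \quad\text{so that}\quad
    A^{-1}=RGR^T+\delta\Pi.
  \end{equation*}
  Since $\sigma_{p+1}(G^{-1})=1/\sigma_{2p}(G)\le4$, there is a splitting
  $G^{-1}=L+E$ with $\rank(L)\le p$ and $\norm{E}_2\le4$. The matrix
  $A-b^{-2}RER^T$ has rank at most $n-3p+p=k$. Furthermore $RER^T$ arises from
  $E$ by repeating rows and columns and adding zero ones. Hence, for every
  $\delta$,
  \begin{equation*}
    0<\alpha_k(A) \le b^{-2}\norm{E}_\gamma \le 4b^{-2} \le 144\,(p/k)^2.
  \end{equation*}

  Let $A_{11}$ be nonsingular of dimension $r<k+p$. Then $A/A_{11}=B_\delta^{-1}$,
  where $B_\delta$ is a submatrix of $A^{-1}$ of dimension $s=n-r>p$. Let $B_0$
  be the submatrix of $RGR^T$ in the same position, so that
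  $\norm{B_\delta-B_0}_2\le\delta$. If $B_0$ is singular, then
  \eqref{eq:volbound} gives $\norm{B_\delta^{-1}}_\gamma\ge1/(s\delta)$. If $B_0$
  is nonsingular, then it has no zero or repeated rows or columns and is a
  permuted submatrix of $G$. In that case, by \eqref{eq:volbound} and
  \eqref{eq:inverse},
  \begin{equation*}
    \lim_{\delta\to0}\norm{B_\delta^{-1}}_\gamma
    = \norm{B_0^{-1}}_\gamma \ge c_0h_p.
  \end{equation*}
  There are finitely many positions. So for small $\delta$ all these Schur
  complements have norm at least $c_0h_p/2$, and (i) holds with $c=c_0/288$.

  (ii) Let $A=G^{-1}G'$ and $d=3p$. Then $\bmat{A&I}=G^{-1}\GG$, and the tableau
  of any basis satisfies $\bmat{I&M}=\GG_\B^{-1}\bmat{\GG_\B&\GG_\N}$. Therefore
  \begin{equation*}
    d+d\norm{M}_\gamma \ge \norm{\bmat{I&M}}_*
    \ge \sigma_{d}(\GG)\norm{\GG_\B^{-1}}_* \ge c_0\,d\,h_p/4. \qedhere
  \end{equation*}
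\end{proof}

\section{Comparison to Other Maximum Volume Methods}
\label{sec:comparison}

Algorithm~\ref{alg:block} differs from the algorithm in \cite{schork} by its
block pivots. It differs from the classical maximum volume principle
\cite{goreinov} by letting a tolerance determine the dimension, an idea taken
from \cite{schork}. Two examples show that both differences matter. In both, $H$
is a Hadamard matrix of order $n\ge2$, so that all its singular values are
$\sqrt n$ and all entries of $H^{-1}$ have modulus $1/n$.

First let $A=H$ and $\beta=1$. The basis with $r=0$ has tableau $H$. No single
exchange increases its volume, and the algorithm of \cite{schork} stops
immediately. Yet \eqref{eq:mirsky} and \eqref{eq:volbound} give
\begin{equation*}
  \norm{M}_\gamma=\sqrt n, \qquad \alpha_{n/2}(A)\ge\sqrt n/2.
\end{equation*}
Thus rank zero is reported although all matrices of rank $n/2$ are at distance
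at least $\beta\sqrt n/2$ from $A$. Theorem~\ref{thm:tableau} does not extend to
bases of local maximum volume.

Next let
\begin{equation*}
  A=\bmat{H&0\\0&n/2}.
\end{equation*}
The volumes of the $n\times n$ submatrices are proportional to the moduli of the
entries of $A^{-1}$. The last diagonal entry of $A^{-1}$ is $2/n$ and all others
have modulus at most $1/n$. Hence $H$ is the unique $n\times n$ submatrix of
global maximum volume. But
\begin{equation*}
  \norm{A/H}_\gamma=n/2, \qquad
  \alpha_k(A)\le\norm{H}_2=\sqrt n \quad\text{for all } k\ge1.
\end{equation*}
For $k=n/2+1$ and $p=n/2$, Theorem~\ref{thm:upper} provides a block of dimension
at most $n$ that loses a factor $\mathcal{O}(\log n)$. The block of dimension
exactly $n$ and global maximum volume loses at least $\sqrt n/2$.

\section{Conclusions}
\label{sec:conclusions}

In the factorization norm, bases of large volume in $\bmat{A&\beta I_m}$ reveal
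the numerical rank up to a factor two in the rank and a logarithmic factor in the
tolerance. For $1\le p\le k$, the best worst-case ratio between a Schur
complement after fewer than $k+p$ pivots and the optimal rank $k$ error has been
shown to be of order $(k/p)^2\log(p+1)$. It is attained in polynomial time on
rational input.

The analysis assumes exact arithmetic, the constants have not been optimized, and
the algorithm has not been implemented. Each iteration solves two semidefinite
programs and is far more expensive than an ordinary pivot. Since weights that are
optimal within a constant factor suffice, a cheaper way to obtain and round them
would be the first step towards a practical method.

\end{document}
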